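\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Lts}{\mathcal{L}_{\mathrm{TS}}}
\newcommand{\Lag}{\mathcal{L}^{\circ}}
\newcommand{\Lb}{\mathcal{L}^{\star}}
\newcommand{\KL}{\mathrm{KL}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Equal Temperament:\\ Why Temperature Scaling Is Nearly Bayes-Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

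\begin{document}
\maketitle

\begin{abstract}
Temperature scaling recalibrates a classifier with a single parameter, and it is often hard to beat. This is puzzling, because the optimal recalibration map is nonlinear even for Gaussian classes. We give two explanations, both nonparametric and non-asymptotic. The first concerns exchangeable classes with smooth, strongly log-concave logits. With $K$ classes and error rate $\eps$, no function of the logits improves the cross-entropy of temperature scaling by more than a fraction $O(1/\sqrt{\log(K/\eps)})$, and this rate is sharp. One temperature is therefore asymptotically Bayes-optimal as soon as classes are many or mistakes are rare. The second explanation needs no symmetry. We prove a reverse Fano inequality: if the logits have smooth densities and mistakes are near misses, every scaler pays at least about $\pi=3.14\ldots$ nats per unavoidable mistake. If the margins are log-concave, temperature scaling pays about $\pi$ nats per mistake. To first order, it is then optimal among scalers that treat all classes alike, and any other scaler can beat it only if the logits allow a lower error rate.
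\end{abstract}

\section{Introduction}

The probabilities output by a neural classifier usually need to be corrected after training. \citet{guo2017calibration} compared a range of corrections and found that the simplest one, multiplying all logits by one scalar, was typically the best. Richer scalers, linear \citep{kull2019beyond,berta2025structured} or nonlinear \citep{zhang2020mix,tomani2022}, have since improved on it, but \emph{temperature scaling} remains the default.

Theory has not accounted for this success. \citet{berta2025structured} showed that the optimal scaler is already quadratic for Gaussian classes, so temperature scaling is misspecified in the simplest of models. \citet{mattei2026} proved that it is the only linear scaler that preserves hard predictions. They left open the question of why it performs so well when the optimal scaler is nonlinear.

We answer this question for two nonparametric families of logit distributions. The common idea is that a scaler only has to be right about pairs of classes that are confused with each other. Such pairs occupy a small region of logit space, and in that region the optimal scaler is close to a temperature. After setting up the comparison in Section~\ref{sec:setup}, our \textbf{main contributions} are the following.
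\begin{itemize}
\item In Section~\ref{sec:sym}, we bound the gap between temperature scaling and the Bayes-optimal scaler for exchangeable log-concave classes. The bound holds for every number of classes and every accuracy, and we give a matching example.
\item In Section~\ref{sec:pi}, we drop symmetry. We bound the cross-entropy of every scaler from below by $\pi$ times the Bayes error, minus a term that measures the depth of the mistakes. The classical constant is $2\log 2$.
\item In Section~\ref{sec:conseq}, we deduce that the excess cross-entropy of temperature scaling is, to first order, at most $\pi$ times the excess error rate of the classifier. This holds for log-concave margins, and for well-separated Gaussian mixtures with unequal covariances.
\end{itemize}

\textbf{Notation.} Bold letters are vectors, $\be_1,\dots,\be_K$ is the canonical basis, and logarithms are natural. We write $x_+=\max(x,0)$, $x_-=\max(-x,0)$ and $\ell(x)=\log(1+e^{-x})$.

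\section{What should temperature scaling be compared with?}
\label{sec:setup}

Let $Y\in\{1,\dots,K\}$, $K\ge2$, be the label of a test point, and let $\bZ\in\R^K$ be its logits under a trained classifier. We assume throughout that $\bZ$ is integrable and that
\[
\Prob(Y=y,\ \bZ\in d\bz)=f_y(\bz)\,d\bz,\qquad f_y>0 .
\]
Centred logits fit this setting after adding an independent Gaussian multiple of $(1,\dots,1)$. The classifier has error rate $\eps=\Prob(Z_Y<\max_jZ_j)$. The lowest error rate of any decision rule based on $\bZ$ is denoted by $\eps^\star$.

A \emph{scaler} is a measurable map $g$ from $\R^K$ to the probability simplex. Its cross-entropy is $-\E\log g_Y(\bZ)$. Temperature scaling is the family $p_\beta(y|\bz)\propto e^{\beta z_y}$, whose cross-entropy is denoted by $\cL(\beta)$. We compare three population quantities, $\Lb\le\Lag\le\Lts$.
\begin{itemize}
\item $\Lts=\inf_{\beta>0}\cL(\beta)$ is the cross-entropy at the best temperature. We write $\hat\beta$ for the minimiser when it exists.
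\item $\Lag$ is the lowest cross-entropy of a \emph{class-agnostic} scaler, meaning one that commutes with permutations of the classes. Examples are mixtures of temperatures \citep{zhang2020mix} and temperatures computed by a network from the sorted logits \citep{tomani2022}.
\item $\Lb=H(Y|\bZ)$ is the lowest cross-entropy of any scaler. It is attained by $p^\star(y|\bz)\propto f_y(\bz)$.
\end{itemize}
The gap $\cL(\beta)-\Lb=\E\,\KL(p^\star(\cdot|\bZ)\|p_\beta(\cdot|\bZ))$ is everything that a better scaler could gain, even with unlimited calibration data.

\textbf{Symmetrisation.} Apply one uniformly random permutation to both $Y$ and the coordinates of $\bZ$. This does not change the cross-entropy of a class-agnostic scaler, and the Bayes scaler of the new pair is class-agnostic. Hence $\Lag$ is the value of $\Lb$ for the symmetrised pair.

\subsection{What is already known?}

If $\bZ$ given $Y=y$ is $\mathcal N(\mu\be_y,\sigma^2\mathbf I)$ with $\mu>0$, Bayes' rule gives $p^\star=p_{\mu/\sigma^2}$. This exactness is lost when the covariances depend on the class \citep{berta2025structured}. \citet{clarte2023double,clarte2023expectation} computed the effect of temperature scaling in high-dimensional binary Gaussian models. For a binary logit with Gaussian noise, the probit approximation of \citet{mackay1992} makes temperature scaling approximately correct; see \citet{abe2026} for a recent study. We know of no earlier result showing that $\Lts/\Lb\to1$ over a nonparametric family in which temperature scaling is misspecified.

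\subsection{Some assumption is needed}

A few very confident mistakes can ruin temperature scaling. Take two exchangeable classes, with $Z_1+Z_2$ an independent $\mathcal N(0,2)$ variable. Let the true logit minus the other one have law
\[
(1-\mu^{-2})\,\mathcal N(\mu,2)+\mu^{-2}\,\mathcal N(-\mu^2,2).
\]
Jensen's inequality gives $\cL(\beta)\ge(1-\mu^{-2})\ell(\beta\mu)+\beta$, so $\Lts\ge1/\mu$ for large $\mu$. In contrast, $\Lb$ is exponentially small, since the four Gaussian components are far apart. Smoothness, symmetry and high accuracy are thus not sufficient. Log-concavity is a natural way to exclude such outliers.

\section{Is one temperature enough when classes are symmetric?}
\label{sec:sym}

\subsection{Only the confusable pairs matter}

Draw a second label $Y'\sim p_{\hat\beta}(\cdot|\bZ)$, independently of $Y$ given $\bZ$. The optimal temperature solves a moment-matching equation \citep[Proposition~1]{mattei2026}, which we write as
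\begin{equation}\label{eq:moment}
\cL'(\hat\beta)=\E[Z_{Y'}-Z_Y]=0 .
\end{equation}
If the tempered model were the true posterior, $Y$ and $Y'$ would be interchangeable. This is the Nishimori symmetry of statistical physics \citep{nishimori2001}. Our starting point is that the gap is bounded by the violation of this symmetry.

\begin{lemma}\label{lem:pair}
If $\hat\beta$ exists and each $\log f_y(\bZ)$ is integrable, then
\[
\Lts-\Lb\le\E\log\frac{f_Y(\bZ)}{f_{Y'}(\bZ)} .
\]
\end{lemma}

The proof is in Appendix~\ref{app:pair}. Only the event $Y'\ne Y$ contributes to the right-hand side. By \eqref{eq:moment}, we may also subtract any multiple of $Z_Y-Z_{Y'}$ from the log-odds at no cost. It therefore suffices that the log-odds be close to linear on the pairs that get confused.

\subsection{An oracle inequality for any number of classes}

\begin{assumption}\label{ass:sym}
The law of $(Y,\bZ)$ is invariant under permutations of the classes, and $\E[Z_1-Z_2\mid Y=1]>0$. Moreover, $f_1=e^{-V}$ with $V\in C^2$ and $a\mathbf I\preceq\nabla^2V\preceq b\mathbf I$ for some $0<a\le b$. We set $\kappa=b/a$.
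\end{assumption}

The condition number $\kappa$ is unchanged by rescaling the logits, so the initial model may be arbitrarily overconfident. The logits may also be dependent and non-Gaussian. Even when they are independent, with density $e^{-v_1}$ for the true class and $e^{-v_0}$ for the others, the Bayes scaler $p^\star(y|\bz)\propto e^{(v_0-v_1)(z_y)}$ ranges over an infinite-dimensional family.

\begin{theorem}\label{thm:sym}
Under Assumption~\ref{ass:sym},
\[
\Lts-\Lb\le5(\kappa-1)\,\eps
\qquad\text{and}\qquad
\frac{\Lts-\Lb}{\Lts}\le\frac{17(\kappa-1)}{\sqrt{\log(K/\eps)}} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:sym}. The first bound says that nonlinear scalers save a bounded number of nats per mistake, whatever the number of classes. The second says that, for bounded $\kappa$, \emph{temperature scaling is asymptotically Bayes-optimal whenever $K\to\infty$ or $\eps\to0$}. If only the symmetrised pair satisfies Assumption~\ref{ass:sym}, both bounds hold with $\Lag$ in place of $\Lb$.

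\textbf{Why does the dimension do no harm?} The softmax is log-concave. Conditioning on a confusion, such as $(Y,Y')=(1,2)$, therefore leaves the logits strongly log-concave, however rare that confusion is. Under this conditional law, the local slope of the Bayes log-odds has dimension-free fluctuations. Meanwhile the fitted slope $\hat\beta$ grows with the information that the logits carry about the label.

\subsection{The rate cannot be improved}

\begin{proposition}\label{prop:sharp}
Fix $\rho>0$ with $\rho\ne1$. Let $Y$ be uniform and, given $Y$, let the logits be independent with $Z_Y\sim\mathcal N(\sqrt{2\log K},\rho^2)$ and $Z_j\sim\mathcal N(0,1)$ for $j\neq Y$. As $K\to\infty$,
\[
\eps\to\tfrac12,\qquad \Lts=O(\sqrt{\log K}),\qquad \liminf\,(\Lts-\Lb)>0 .
\]
\end{proposition}

The proof is in Appendix~\ref{app:sharp}. For every $\kappa>1$, this example attains both bounds of Theorem~\ref{thm:sym} up to factors depending only on $\kappa$.

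\section{An accurate classifier pays $\pi$ nats per mistake}
\label{sec:pi}

Real classes are not exchangeable: some are rarer than others, and some pairs are much harder than others. We now allow this, and concentrate on accurate classifiers. Define the pairwise margins and their pooled distribution function by
\[
M_j=Z_Y-Z_j\quad(j\ne Y),\qquad F(m)=\E\,\#\{j\ne Y:M_j\le m\}.
\]
Thus $F/(K-1)$ is the distribution function of the margin over a uniformly chosen wrong class, and $\eps\le F(0)\le(K-1)\eps$.

\textbf{Where does $\pi$ come from?} Here is the intuition for two classes. If mistakes are rare, the decision boundary lies in the tail of the margin distribution, where the density looks like $\varphi(m)=\eps\lambda e^{\lambda m}$. A prediction made with a logit gap $m$ is then correct with log-odds $\log(\varphi(m)/\varphi(-m))=2\lambda m$, which is temperature scaling. The resulting loss is $\int\varphi(m)\ell(2\lambda m)\,dm=\pi\eps$. We turn this picture into an upper bound and a lower bound.

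\subsection{Temperature scaling pays no more}

\begin{proposition}\label{prop:upper}
Suppose that $\log F$ is concave, and let $\lambda>0$ be its right derivative at $0$. Then
\[
\Lts\le\cL(2\lambda)\le\pi F(0).
\]
\end{proposition}

The proof is in Appendix~\ref{app:upper}. The hypothesis concerns one function of one variable, which can be plotted from calibration data.

\subsection{No scaler pays much less}

The lower bound needs only a one-sided smoothness condition.

\begin{assumption}\label{ass:smooth}
For some $\sigma>0$ and all $y$, the function $\bz\mapsto\log f_y(\bz)+\|\bz\|^2/(2\sigma^2)$ is convex.
\end{assumption}

This condition is known as semi-log-convexity (see e.g.\ \citealp{eldan2018}). Sums of log-convex functions are log-convex, so it is preserved by mixing and by symmetrisation. It holds whenever $\bZ$ is an arbitrary random vector plus independent $\mathcal N(0,\sigma^2\mathbf I)$ noise. In particular, it covers all finite mixtures of nondegenerate Gaussians. It also follows from Assumption~\ref{ass:sym}, with $\sigma^2=1/b$.

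We measure the depth of the mistakes and the frequency of three-way contests by
\[
S=\frac1{\sigma^2}\,\E\sum_{j\ne Y}(M_j)_-^2,\qquad
T=\E\,\#\{(j,k):\ j,k,Y\text{ distinct},\ M_j\le3\sigma,\ M_k\le3\sigma\}.
\]

\begin{theorem}\label{thm:pi}
There is an absolute constant $C$ such that, under Assumption~\ref{ass:smooth},
\[
\Lb\ge\pi\eps^\star-CS-T,\qquad \Lag\ge\pi F(0)-CS-T,\qquad \eps\ge F(0)-T .
\]
Moreover, $T\le Ke^{t^2}F((3-t)\sigma)$ for every $t\ge0$.
\end{theorem}

The proof is in Appendix~\ref{app:pi}. Taking $t=4$ and using $F(-\sigma)\le S$ gives, for another absolute constant $C'$,
\[
\Lb\ge\pi\eps^\star-C'KS,\qquad \Lag\ge\pi\eps-C'KS .
\]
The correction is negligible when the mistakes are near misses on the scale $\sigma$.

Without smoothness, the best linear bound is $\Lb\ge(2\log2)\,\eps^\star$ \citep{hellman1970}. The constant $\pi$ has appeared before in communication theory. \citet{alvarado2014} showed that it is the limiting ratio of conditional entropy to Bayes error for a fixed finite constellation on the line, under vanishing Gaussian noise. Theorem~\ref{thm:pi} is a non-asymptotic inequality for arbitrary smooth class densities. By Corollary~\ref{cor:lc} below, applied to isotropic Gaussians, its constant $\pi$ is optimal.

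\subsection{Temperature scaling is as good as the hard predictions allow}
\label{sec:conseq}

The two bounds match to first order.

\begin{corollary}\label{cor:lc}
Suppose that Assumption~\ref{ass:smooth} holds and that $\log F$ is concave. With $\lambda$ as in Proposition~\ref{prop:upper}, set
\[
N=\lambda\sigma,\qquad \delta=2C/N^2+Ke^{3N-N^2/4}.
\]
If $\delta\le1/2$, then
\begin{equation}\label{eq:three}
|\Lts-\pi\eps|\le7\delta\eps,\qquad
\Lts-\Lag\le2\delta\eps,\qquad
\Lts-\Lb\le\pi(\eps-\eps^\star)+9\delta\eps .
\end{equation}
Furthermore, if $F/(K-1)$ has a density $\varphi$ such that $\log\varphi(m)+m^2/(2s^2)$ is concave, then $N^2\ge(\sigma/s)^2\log(1/(6\eps))$.
\end{corollary}

The proof is in Appendix~\ref{app:cor}. When $K$ and $s/\sigma$ are bounded, $\delta=O(1/\log(1/\eps))$. The second inequality says that, to first order, no class-agnostic scaler improves on temperature scaling. The third says that \emph{any other scaler can gain only what can be gained in accuracy, at a rate of $\pi$ nats per mistake}. Surrogate risk bounds usually control the excess error by the excess loss \citep{bartlett2006}. Here, fitting one temperature yields a bound in the opposite direction.

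Theorem~\ref{thm:pi} also applies beyond log-concave margins. Suppose that each class is a finite mixture of nondegenerate Gaussians, and multiply all the means by $\mu$ while keeping the weights and covariances fixed. With one component per class, this is the model of \citet{berta2025structured}. Then $F$ is a fixed positive combination of the distribution functions of $\mathcal N(\mu d_r,v_r)$, for finitely many distinct pairs $(d_r,v_r)$.

\begin{corollary}\label{cor:gauss}
In this model, suppose that $d_r^2/v_r$ is minimised only at $r=1$, and that $d_r\ge d_1/2>0$ for all $r$. Then, as $\mu\to\infty$, the bounds \eqref{eq:three} hold with $\delta=O(\mu^{-2})$.
\end{corollary}

The proof is also in Appendix~\ref{app:cor}. The first condition is generic. The second holds if the mean margins are positive and within a factor of two of each other. Both hold, for arbitrary covariances, when class $y$ is centred at $\mu\be_y$.

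\textbf{What about the calibration error?} Let $\hat Y$ be the predicted class and $c=p_{\hat\beta}(\hat Y|\bZ)$ the tempered confidence. The expected calibration error is $\mathrm{ECE}=\E|c-\Prob(\hat Y=Y\mid c)|$. We show in Appendix~\ref{app:ece} that
\begin{equation}\label{eq:ece}
\mathrm{ECE}^2\le2(\Lts-\Lag)(\eps+\Lts).
\end{equation}
In both corollaries, this gives $\mathrm{ECE}=O(\sqrt\delta\,\eps)$. A classifier that always reports confidence one has $\mathrm{ECE}=\eps$, so temperature scaling leaves a vanishing fraction of that miscalibration.

\section{Discussion}

Temperature scaling can be badly misspecified over most of logit space and still be nearly optimal. The cross-entropy is decided where classes are confused. In the two families studied here, smoothness makes the relevant log-odds nearly linear in that region, and log-concavity ensures that one slope is enough.

These results have limits. They assume regularity of the test logits and do not derive it from training. The rates are logarithmic, necessarily so in Theorem~\ref{thm:sym}. The constant $C$ given by our proof is large, so Corollary~\ref{cor:lc} is not numerically informative at common error rates. Finally, neither theorem settles the case of very many, strongly asymmetric classes at moderate accuracy, which includes next-token prediction.

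Within the settings covered, two practical messages emerge.
\begin{itemize}
\item \emph{Compare the tempered cross-entropy with $\pi$ times the error rate.} For smooth logits whose mistakes are near misses, a ratio close to one leaves little for any class-agnostic scaler to gain.
\item \emph{Spend extra parameters on differences between classes.} For accurate classifiers with log-concave margins, first-order gains require treating classes differently, and exist only if the accuracy can be improved too. This is consistent with the gains that \citet{berta2025structured} report for regularised matrix scaling.
\end{itemize}

\appendix
\section*{\LARGE Appendix}

\section{Proof of Lemma \ref{lem:pair} (only the confusable pairs matter)}
\label{app:pair}

Fix $\bz$. The normalising constants cancel in the symmetrised divergence, so
\[
\KL(p^\star\|p_{\hat\beta})+\KL(p_{\hat\beta}\|p^\star)
=\sum_y\big(p^\star(y|\bz)-p_{\hat\beta}(y|\bz)\big)\big(\log f_y(\bz)-\hat\beta z_y\big).
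\]
Take expectations over $\bZ$. The left-hand side is at least $\Lts-\Lb$. The right-hand side becomes
\[
\E[\log f_Y(\bZ)-\log f_{Y'}(\bZ)]-\hat\beta\,\E[Z_Y-Z_{Y'}],
\]
whose last term vanishes by \eqref{eq:moment}.\qed

\section{Proof of Theorem \ref{thm:sym} (oracle inequality)}
\label{app:sym}

We use three classical facts.
\begin{enumerate}
\item[(F1)] Under a probability density $e^{-W}$ with $\nabla^2W\succeq a\mathbf I$, every $L$-Lipschitz function has variance at most $L^2/a$ \citep{brascamp1976}.
\item[(F2)] Marginals of log-concave densities are log-concave, and so are their distribution functions \citep{prekopa1973}.
\item[(F3)] Let $X$ be a real variable with a log-concave density. If $\E X=0$, then $1/e\le\Prob(X<0)\le1-1/e$ (Gr\"unbaum's inequality; see \citealp{lovasz2007}). If $X\ge0$, then $\E X^2\le2(\E X)^2$ \citep{karlin1961}.
\end{enumerate}

Put $\mu=\E[Z_1-Z_2\mid Y=1]>0$ and $\Gamma=\Lts-\Lb$. The function $\cL$ is convex, with $\cL(0)=\log K$ and $\cL'(0)=-\mu(K-1)/K<0$. It also satisfies
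\begin{equation}\label{eq:hinge}
\cL(\beta)\ge\beta\,\E[\max_jZ_j-Z_Y],
\end{equation}
so it tends to infinity. Hence $\hat\beta>0$ exists and $\Lts<\log K$. The logits have Gaussian tails and $V$ grows quadratically, so all expectations below are finite.

\medskip\noindent\textbf{Step 1: the law of a confusion.}
Let $q=\Prob(Y'\ne Y)$, and let $\nu$ be the law of $\bZ$ given $(Y,Y')=(1,2)$. Its density is proportional to $f_1(\bz)\,p_{\hat\beta}(2|\bz)$. Since $-\log p_{\hat\beta}(2|\cdot)$ is convex, (F1) applies to $\nu$. Set
\[
\bn=(\be_1-\be_2)/\sqrt2,\qquad t=\langle\bz,\bn\rangle,\qquad D=\log(f_1/f_2).
\]
By exchangeability, all ordered pairs of distinct labels contribute equally to \eqref{eq:moment} and to Lemma~\ref{lem:pair}. Therefore
\[
\E_\nu t=0,\qquad \Gamma\le q\,\E_\nu D .
\]
Write $v=(\E_\nu t^2)^{1/2}$. By (F1), $v\le a^{-1/2}$.

\medskip\noindent\textbf{Step 2: linearising the log-odds.}
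Let $\mathbf P$ swap the first two coordinates. Then $D(\bz)=V(\mathbf P\bz)-V(\bz)$. Thus $D$ vanishes on $\{t=0\}$, and its Hessian has operator norm at most $b-a$. The slope $h(\bz)=\langle\nabla D(\bz-t\bn),\bn\rangle$ is $(b-a)$-Lipschitz, and Taylor's formula gives $D\le th+(b-a)t^2/2$. Since $t$ is centred, Cauchy--Schwarz and (F1) give
\[
\E_\nu D\le\mathrm{Cov}_\nu(t,h)+\frac{b-a}2v^2\le\frac32\,\frac{b-a}{\sqrt a}\,v .
\]
Consequently,
\begin{equation}\label{eq:key}
\Gamma\le\tfrac32(\kappa-1)\sqrt a\,qv\le\tfrac32(\kappa-1)\,q .
\end{equation}
Let $r=\nu(t<0)$. By (F2) and (F3), $r\in[1/e,1-1/e]$. Also $qr=\Prob(Z_Y<Z_{Y'})\le\eps$. Hence $q\le e\eps$, and the first bound of the theorem follows because $3e/2<5$.

\medskip\noindent\textbf{Step 3: comparison with the loss.}
Apply (F3) to $|t|$ conditioned on each sign of $t$. Since $\E_\nu t_+=\E_\nu t_-$,
\[
v^2\le2(\E_\nu t_-)^2\Big(\frac1r+\frac1{1-r}\Big)\le9(\E_\nu t_-)^2 .
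\]
By \eqref{eq:hinge},
\[
\Lts\ge\hat\beta\,\E(Z_{Y'}-Z_Y)_+=\sqrt2\,\hat\beta q\,\E_\nu t_-\ge\frac{\sqrt2}3\,\hat\beta qv .
\]
Substituting in \eqref{eq:key} gives
\begin{equation}\label{eq:rel}
\frac\Gamma{\Lts}\le\frac9{2\sqrt2}(\kappa-1)\frac{\sqrt a}{\hat\beta}.
\end{equation}

\medskip\noindent\textbf{Step 4: a lower bound on $\hat\beta$.}
For $\theta\in[0,1]$, let $\nu_\theta$ have density proportional to $f_1\,p_{\hat\beta}(2|\cdot)^\theta$. Each $\nu_\theta$ satisfies (F1), and $\log p_{\hat\beta}(2|\cdot)$ is $\sqrt2\hat\beta$-Lipschitz. Thus
\[
\Big|\frac d{d\theta}\E_{\nu_\theta}t\Big|=\big|\mathrm{Cov}_{\nu_\theta}\big(t,\log p_{\hat\beta}(2|\cdot)\big)\big|\le\frac{\sqrt2\hat\beta}a .
\]
Since $\E_{\nu_0}t=\mu/\sqrt2$ and $\E_{\nu_1}t=0$, we get $\mu\le2\hat\beta/a$. Next, Jensen's inequality gives $\Lts\ge\log(1+(K-1)e^{-\hat\beta\mu})$, that is,
\[
\hat\beta\mu\ge\Lambda:=\log\frac{K-1}{e^{\Lts}-1}>0 .
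\]
Hence $\hat\beta^2/a\ge\Lambda/2$, and \eqref{eq:rel} becomes
\begin{equation}\label{eq:Lambda}
\Gamma/\Lts\le\tfrac92(\kappa-1)/\sqrt\Lambda .
\end{equation}

\medskip\noindent\textbf{Step 5: conclusion.}
Let $U=\log((K-1)/\Lts)$. From $\Lts\le\log K\le(K-1)/\sqrt K$, we have $U\ge\frac12\log K\ge0.34$. From $e^x-1\le xe^x$, we have $U\le\Lambda+\Lts$.

If $\Lambda\ge U/2$, then \eqref{eq:Lambda} gives $\Gamma/\Lts\le6.4(\kappa-1)/\sqrt U$. Otherwise $\Lts\ge U/2$, and \eqref{eq:key} with $q\le1$ gives $\Gamma/\Lts\le3(\kappa-1)/U\le6.4(\kappa-1)/\sqrt U$.

Finally, $F(m)=(K-1)\Prob(Z_1-Z_2\le m\mid Y=1)$ is log-concave by (F2). Proposition~\ref{prop:upper}, whose proof is independent of this one, gives $\Lts\le\pi(K-1)\eps$. So $U\ge\log(1/(\pi\eps))$, and
\[
\log(K/\eps)=\log K+\log\pi+\log\frac1{\pi\eps}\le(2+3.4+1)\,U=6.4\,U .
\]
The second bound follows because $6.4^{3/2}<17$.\qed

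\section{Proof of Proposition \ref{prop:sharp} (sharpness of the rate)}
\label{app:sharp}

Write $\mu=\sqrt{2\log K}$ and $Z_Y=\mu+\rho\xi$, with $\xi$ standard normal. The maximum $W=\max_{j\ne Y}Z_j$ satisfies $W-\mu\to0$ in probability, so $\eps\to1/2$. Jensen's inequality over the wrong logits gives
\[
\Lts\le\cL(\mu)\le\E\log\big(1+Ke^{\mu^2/2-\mu Z_Y}\big)=\E\,\ell(\mu\rho\xi)\le\log2+\mu\rho .
\]

The Bayes scaler is $p^\star(y|\bz)\propto e^{\psi(z_y)}$, where $\psi(x)=x^2/2-(x-\mu)^2/(2\rho^2)$. Put $r_y=\log(p^\star(y|\bZ)/p_{\hat\beta}(y|\bZ))$. Since $\E e^{-r_Y}=1$,
\[
\Lts-\Lb=\E[r_Y+e^{-r_Y}-1].
\]
Suppose that this tends to zero along a subsequence. Then $r_Y\to0$ in probability along it.

Draw $J\ne Y$ with probabilities proportional to $e^{\psi(Z_j)}$. Set $Y''=Y$ with probability $p^\star(Y|\bZ)$, and $Y''=J$ otherwise. Then $(Y'',\bZ)$ has the law of $(Y,\bZ)$, so
\begin{equation}\label{eq:tozero}
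\chi(Z_Y)-\chi(Z_{Y''})=r_Y-r_{Y''}\to0\quad\text{in probability},
\end{equation}
where $\chi(x)=\psi(x)-\hat\beta x$.

The function $\chi$ is a quadratic with the fixed leading coefficient $(1-\rho^{-2})/2\ne0$. The set where it is within $\eta$ of any given value therefore has Lebesgue measure $O(\sqrt\eta)$, uniformly in $K$. Since $Z_Y$ has a bounded density and is independent of $Z_J$,
\[
\Prob\big(|\chi(Z_Y)-\chi(Z_J)|\le\eta\big)=O(\sqrt\eta).
\]
For large $K$, $\psi$ is increasing on $[\mu-2,\mu+1]$. The event $\mu-2\le Z_Y\le\mu-1\le W\le\mu+1$ has probability bounded away from zero, and on it $p^\star(Y|\bZ)\le1/2$. So $\Prob(Y''=J)\ge c>0$ for large $K$. For a small fixed $\eta$, it follows that $\Prob(|\chi(Z_Y)-\chi(Z_{Y''})|>\eta)\ge c/2$. This contradicts \eqref{eq:tozero}.\qed

\section{Proof of Proposition \ref{prop:upper} (the upper bound)}
\label{app:upper}

We have $\log(1+\sum_je^{-\beta M_j})\le\sum_j\ell(\beta M_j)$ and $\ell(\beta m)=\int_m^\infty\beta(1+e^{\beta u})^{-1}du$. Therefore
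\begin{equation}\label{eq:union}
\cL(\beta)\le\E\sum_{j\ne Y}\ell(\beta M_j)=\int_\R\frac{\beta F(u)}{1+e^{\beta u}}\,du .
\end{equation}
The function $\log F$ is concave and strictly increasing, so $\lambda>0$ and $F(u)\le F(0)e^{\lambda u}$ for all $u$. With $\beta=2\lambda$, the integral is at most $F(0)\int_\R\lambda\,du/\cosh(\lambda u)=\pi F(0)$.\qed

\section{Proof of Theorem \ref{thm:pi} (the reverse Fano inequality)}
\label{app:pi}

We first treat two classes on a line. We then slice logit space into lines that cross the decision boundaries. For $u,v>0$, let
\[
G(u,v)=u\log(1+v/u)+v\log(1+u/v).
\]
This function is increasing in each argument, and $G(u,v)\le u+v$. Splitting the integral below at $\tau=\log(v/u)$ shows that
\begin{equation}\label{eq:schervish}
G(u,v)=\int_\R\frac{\min(e^{\tau/2}u,\ e^{-\tau/2}v)}{2\cosh(\tau/2)}\,d\tau .
\end{equation}
This is the representation of the log-loss as a mixture of cost-weighted errors \citep{schervish1989}. The weight $1/(2\cosh(\tau/2))$ has total mass $\pi$.

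\subsection{Two classes on a line}

\begin{lemma}\label{lem:line}
Let $f,g$ be positive integrable functions on $\R$ such that $\alpha=\log f+x^2/2$ and $\gamma=\log g+x^2/2$ are convex. Let $s=\int_{-\infty}^0x^2f+\int_0^\infty x^2g$. Then, for an absolute constant $C$,
\[
\int_{-2}^2G(f,g)\ge\pi\int_\R\min(f,g)-Cs .
\]
If $g(x)=f(-x)$, the same bound holds with $\int_{-\infty}^0f+\int_0^\infty g$ in place of $\int_\R\min(f,g)$.
\end{lemma}

\begin{proof}
\textbf{Step 1: making the likelihood ratio monotone.}
Choose $x_1\in[-\infty,\infty]$ such that $\alpha$ is nonincreasing before $x_1$ and nondecreasing after it. The function $h=e^\alpha\mathbf 1_{\{x<x_1\}}$ is nonincreasing on $\R$. On the negative half-line, $x^2$ is also nonincreasing, and it has mean one under the half-Gaussian law. Chebyshev's association inequality therefore gives
\[
\int_{-\infty}^{x_1}f=\int_\R he^{-x^2/2}\le2\int_{-\infty}^0he^{-x^2/2}\le2\int_{-\infty}^0x^2he^{-x^2/2}\le2\int_{-\infty}^0x^2f .
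\]
If $x_1=+\infty$, then $\int f\le2s$ and both claims are trivial. Otherwise, set $\hat\alpha(x)=\alpha(\max(x,x_1))$ and $\hat f=e^{\hat\alpha-x^2/2}$. Then $\hat\alpha$ is convex and nondecreasing, $\hat f\le f$, and $\hat f=f$ after $x_1$. The mirror construction either ends the proof in the same way, or gives $\hat g=e^{\hat\gamma-x^2/2}\le g$ with $\hat\gamma$ convex and nonincreasing. The total mass removed from $f$ and $g$ is at most $2s$.

Let $u=\min(\hat f,\hat g)$ and $R=\int u$. Then
\[
\int x^2u\le s,\qquad R\ge\int\min(f,g)-2s .
\]
If $g(x)=f(-x)$, then $u=\hat f$ on $x<0$ and $u=\hat g$ on $x>0$, so $R\ge\int_{-\infty}^0f+\int_0^\infty g-2s$. As $G$ is increasing, both claims reduce to
\begin{equation}\label{eq:goal}
\int_{-2}^2G(\hat f,\hat g)\ge\pi R-C_1s
\end{equation}
for an absolute constant $C_1$. Put $c=1/(48e^4)$. We may assume $s<cR$, since otherwise \eqref{eq:goal} holds with $C_1=\pi/c$.

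\medskip\noindent\textbf{Step 2: the two densities cross steeply.}
Let $w=ue^{x^2/2}=e^{\min(\hat\alpha,\hat\gamma)}$. Suppose that $\hat\alpha-\hat\gamma$ has no zero in $[-1,1]$. Then $w$ is monotone there, so $\int_{|x|\le1/2}u\le2\sqrt e\int_{1/2\le|x|\le1}u$. This gives $R\le4(1+2\sqrt e)s$, which contradicts $s<cR$.

Hence $\hat\alpha(x_0)=\hat\gamma(x_0)$ for some $x_0\in[-1,1]$, and $w$ attains its maximum $w_0$ at $x_0$. Let $k_1\ge0$ and $-k_2\le0$ be subgradients of $\hat\alpha$ and $\hat\gamma$ at $x_0$. Then $w(x)\ge w_0e^{-k_1|x-x_0|}$ to the left of $x_0$, and $w(x)\ge w_0e^{-k_2|x-x_0|}$ to the right. Integrating over a unit interval on each side gives
\[
R\ge\frac{e^{-2}w_0}{1+k_i},\qquad i=1,2 .
\]
A function of mass $R$ that is bounded by $w_0$ has second moment at least $R^3/(12w_0^2)$. Applying this to $u$, we find $(1+k_i)^{-2}\le12e^4s/R<1/4$. So $k_i>1$, and $k=\min(k_1,k_2)$ satisfies
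\begin{equation}\label{eq:steep}
k^{-2}\le\frac s{cR}.
\end{equation}

\medskip\noindent\textbf{Step 3: pairing opposite costs.}
Let $Q(\tau)=\int_{-2}^2\min(e^{\tau/2}\hat f,e^{-\tau/2}\hat g)$. We claim that
\begin{equation}\label{eq:pairing}
Q(\tau)+Q(-\tau)\ge2R-2s-2\tau^2s/c\qquad(\tau\ge0).
\end{equation}
For $\tau>k$, the right-hand side is negative by \eqref{eq:steep}. So let $\tau\le k$.

The log-ratio $\hat\alpha-\hat\gamma$ is continuous and nondecreasing. It is at least $k(x-x_0)$ for $x\ge x_0$, and at most $k(x-x_0)$ for $x\le x_0$. It therefore takes the values $-\tau$ and $\tau$ at points $x_L\le x_0\le x_R$ within distance $\tau/k\le1$ of $x_0$. Both points lie in $[-2,2]$. With $A(x)=\int_{-2}^x\hat f$ and $B(x)=\int_x^2\hat g$,
\begin{align*}
Q(\tau)+Q(-\tau)&=e^{\tau/2}A(x_L)+e^{-\tau/2}B(x_L)+e^{-\tau/2}A(x_R)+e^{\tau/2}B(x_R)\\
&\ge2\sqrt{A(x_L)A(x_R)}+2\sqrt{B(x_L)B(x_R)} .
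\end{align*}
Let $\bar x=(x_L+x_R)/2$ and $d=(x_R-x_L)/2\le\tau/k$. Convexity of $\hat\alpha$ gives $\hat f(x)\le e^{d^2/2}\sqrt{\hat f(x-d)\hat f(x+d)}$, and likewise for $\hat g$. By Cauchy--Schwarz,
\[
\int_{d-2}^{\bar x}\hat f\le e^{d^2/2}\sqrt{A(x_L)A(x_R)},\qquad
\int_{\bar x}^{2-d}\hat g\le e^{d^2/2}\sqrt{B(x_L)B(x_R)} .
\]
Since $d\le1$, the two left-hand sides sum to at least $\int_{-1}^1u\ge R-s$. Hence
\[
Q(\tau)+Q(-\tau)\ge2e^{-d^2/2}(R-s)\ge2R-2s-d^2R ,
\]
and \eqref{eq:pairing} follows from \eqref{eq:steep}.

Finally, integrate \eqref{eq:pairing} over $\tau\ge0$ against $1/(2\cosh(\tau/2))$. This weight has mass $\pi/2$ on the half-line and a finite second moment. By \eqref{eq:schervish}, we obtain \eqref{eq:goal}.
\end{proof}

\subsection{From lines to $K$ classes}

For $i<j$, let $\Omega_{ij}$ be the set where $z_i$ and $z_j$ are the two largest logits. These sets partition $\R^K$ up to a null set. For any pair $i\ne j$, we have $\sum_yf_y\log(\sum_kf_k/f_y)\ge G(f_i,f_j)$. Hence
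\[
\Lb\ge\sum_{i<j}\int_{\Omega_{ij}}G(f_i,f_j).
\]
Consider the slab $B_{ij}=\{|z_i-z_j|\le2\sqrt2\sigma\}$. On $B_{ij}\setminus\Omega_{ij}$, some third logit satisfies $z_k\ge\min(z_i,z_j)$. If $Y=i$ at such a point, then $M_j\le3\sigma$ and $M_k\le3\sigma$, and the same holds with $i$ and $j$ exchanged. Using $G(f_i,f_j)\le f_i+f_j$ on this set, we get
\begin{equation}\label{eq:slabs}
\Lb\ge\sum_{i<j}\int_{B_{ij}}G(f_i,f_j)-T .
\end{equation}

Write $\bz=\bz_0+\sigma x(\be_i-\be_j)/\sqrt2$, with $\bz_0$ in the hyperplane $z_i=z_j$. Then $z_i-z_j=\sqrt2\sigma x$ and $B_{ij}=\{|x|\le2\}$. For almost every $\bz_0$, the restrictions of $f_i$ and $f_j$ to this line satisfy the hypotheses of Lemma~\ref{lem:line}. Apply the lemma, integrate over $\bz_0$ with the Jacobian $\sigma$, and sum over pairs. The terms $s$ add up to $S/2$, so
\[
\sum_{i<j}\int_{B_{ij}}G(f_i,f_j)\ge\pi\sum_{i<j}\int\min(f_i,f_j)-CS .
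\]
Pointwise, $\sum_{i<j}\min(f_i,f_j)\ge\sum_yf_y-\max_yf_y$, and the latter integrates to $\eps^\star$. With \eqref{eq:slabs}, this proves the bound on $\Lb$.

For $\Lag$, apply the same argument to the symmetrised pair. It satisfies Assumption~\ref{ass:smooth} and has the same $F$, $S$ and $T$. On each line we now have $g(x)=f(-x)$, so the second form of Lemma~\ref{lem:line} applies. The terms $\int_{-\infty}^0f+\int_0^\infty g$ add up to $F(0)$, which proves the bound on $\Lag$.

Next, let $n=\#\{j\ne Y:M_j\le0\}$. Then $F(0)-\eps=\E(n-1)_+\le\E[n(n-1)]\le T$.

It remains to bound $T$. Fix distinct $y,j,k$ and let $\bh=t\sigma(\be_j-\be_k)$. Assumption~\ref{ass:smooth} gives
\[
f_y(\bz)\le e^{t^2}\sqrt{f_y(\bz+\bh)f_y(\bz-\bh)}\le\tfrac12e^{t^2}\big(f_y(\bz+\bh)+f_y(\bz-\bh)\big).
\]
Adding $\bh$ lowers $z_y-z_j$ by $t\sigma$, and subtracting $\bh$ lowers $z_y-z_k$ by $t\sigma$. So, with $m=(3-t)\sigma$,
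\[
\Prob(Y=y,\,M_j\le3\sigma,\,M_k\le3\sigma)\le\tfrac12e^{t^2}\big(\Prob(Y=y,\,M_j\le m)+\Prob(Y=y,\,M_k\le m)\big).
\]
Summing over $y,j,k$ gives $T\le(K-2)e^{t^2}F(m)$.\qed

\section{Proofs of Corollaries \ref{cor:lc} and \ref{cor:gauss} (matching the two bounds)}
\label{app:cor}

Both proofs rest on two observations. First, suppose that $F(m)\le F(0)e^{\lambda m}$ for all $m\le0$, and that $N=\lambda\sigma\ge6$. Taking $t=N/2$ in Theorem~\ref{thm:pi} gives
\begin{equation}\label{eq:ST}
S=\frac2{\sigma^2}\int_0^\infty uF(-u)\,du\le\frac{2F(0)}{N^2},\qquad T\le Ke^{3N-N^2/4}F(0).
\end{equation}

Second, suppose that
\begin{equation}\label{eq:slack}
\Lts\le(\pi+\delta_1)F(0),\qquad CS+T\le\delta_2F(0),\qquad \delta:=\delta_1+\delta_2\le1/2,
\end{equation}
with $\delta_1,\delta_2\ge0$. Theorem~\ref{thm:pi} then gives $\eps\le F(0)\le(1+2\delta)\eps\le2\eps$, together with
\[
(\pi-\delta_2)F(0)\le\Lag\le\Lts\le(\pi+\delta_1)F(0),\qquad \Lb\ge\pi\eps^\star-\delta_2F(0).
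\]
More precisely, $F(0)\le(1+2\delta_2)\eps$, so $\Lts\le\pi\eps+(2\pi\delta_2+2\delta_1)\eps$. The three bounds \eqref{eq:three} follow.

\begin{proof}[Proof of Corollary \ref{cor:lc}]
The condition $\delta\le1/2$ forces $N>12$, and log-concavity gives $F(m)\le F(0)e^{\lambda m}$. So \eqref{eq:ST} and Proposition~\ref{prop:upper} give \eqref{eq:slack} with $\delta_1=0$.

For the last claim, we may assume $\eps\le1/6$. Let $P=F(0)/(K-1)\le\eps$, so that $\varphi(0)=\lambda P$. If $k$ is a supergradient of $\log\varphi$ at $0$, then $\varphi(m)\le\lambda Pe^{km-m^2/(2s^2)}$. Integrating over $m<0$ shows that $k\le\lambda$. Integrating over $m>0$ then gives
\[
\tfrac12\le1-P\le\sqrt{2\pi}\,P\,\lambda s\,e^{\lambda^2s^2/2}\le\sqrt{2\pi}\,\eps\,e^{\lambda^2s^2}.
\]
Hence $\lambda^2s^2\ge\log(1/(6\eps))$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
Assumption~\ref{ass:smooth} holds with $\sigma^2$ equal to the smallest eigenvalue among the covariances. Write $F(m)=\sum_rc_r\Prob(X_r\le m)$, with $X_r\sim\mathcal N(\mu d_r,v_r)$. Each term is log-concave. By the standard bounds on Mills' ratio, its logarithmic derivative at $0$ satisfies $\lambda_r\ge\mu d_r/v_r$ and $\lambda_r\sim\mu d_r/v_r$. So \eqref{eq:ST} applies with $\lambda=\min_r\lambda_r$, and we may take $\delta_2=O(\mu^{-2})$.

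Now take $\beta=2\lambda_1$ in \eqref{eq:union}. As in Proposition~\ref{prop:upper}, the term $r=1$ contributes at most $\pi c_1\Prob(X_1\le0)\le\pi F(0)$. For $r\ne1$, let
\[
b_r=\min(2d_1/v_1,\ d_r/v_r),\qquad \theta=\mu b_r/\beta .
\]
Then $\theta\in(0,1]$, and $\theta$ stays bounded away from zero as $\mu\to\infty$. Since $\ell(x)\le e^{-\theta x}/\theta$,
\[
\E\,\ell(\beta X_r)\le\theta^{-1}e^{-\mu^2I_r},\qquad I_r=b_rd_r-b_r^2v_r/2 .
\]
If $b_r=d_r/v_r$, then $I_r=d_r^2/(2v_r)>d_1^2/(2v_1)$. Otherwise $I_r>b_rd_r/2=d_1d_r/v_1\ge d_1^2/(2v_1)$. On the other hand, $F(0)$ is at least a constant times $\mu^{-1}e^{-\mu^2d_1^2/(2v_1)}$. Thus \eqref{eq:slack} holds with $\delta_1$ exponentially small in $\mu^2$.
\end{proof}

\section{Proof of Equation \eqref{eq:ece} (calibration error)}
\label{app:ece}

Symmetrisation changes none of the quantities in \eqref{eq:ece}, so we may assume $\Lag=\Lb$. Let $c^\star=p^\star(\hat Y|\bZ)$. By Jensen's inequality, $\mathrm{ECE}\le\E|c-c^\star|$. Merge all classes other than $\hat Y$, and bound the divergence from below by the squared Hellinger distance. This gives
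\[
\KL(p^\star\|p_{\hat\beta})\ge\big(\sqrt{1-c}-\sqrt{1-c^\star}\big)^2\ge\frac{(c-c^\star)^2}{2(2-c-c^\star)} .
\]
By Cauchy--Schwarz, $\mathrm{ECE}^2\le2(\Lts-\Lag)\,\E[2-c-c^\star]$. To conclude, note that $\E[1-c^\star]=\eps$ and that $1-c\le-\log c\le-\log p_{\hat\beta}(Y|\bZ)$.\qed

\end{document}
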